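# The Weight of One History: An Elementary Proof of the Comparison-Budget Impossibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Why can a market with a finite comparison budget not learn from its own history? Erlic (2026) studies repeated allocation among finitely many alternatives under a common predictable design, local equivalence, and comparison-dominated separation. He shows that if the budget is almost surely finite at every parameter, then the complete-history laws are mutually absolutely continuous. Consistent estimators, consistent tests, and valid shrinking confidence sets are then impossible. His proof rests on the Hellinger criterion for filtered spaces. This paper gives an elementary proof of the whole theorem under the same hypotheses. Deleting the denominator of the likelihood ratio leaves a decreasing product, and a first-moment bound shows that its limit is positive. All four conclusions follow from these two observations. The proof uses no martingale theorem and no criterion for absolute continuity.

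**Keywords:** comparison budget; absolute continuity; path dependence; identification; consistent estimation

**JEL classifications:** C13; C18; D83

## 1. Introduction

Two analysts disagree about how much quality matters in a market. They receive the complete list of its winners, and each computes the probability of that exact list. For an infinite list one expects both answers to be zero, so that the dispute turns on the rates at which two probabilities vanish. But if the market departs from its favorite rarely enough under both models, both answers are positive. Either model could have produced the list, and no study of it can exclude one of them.

This paper turns that observation into a proof of Theorem 1 of Erlic (2026). The theorem concerns the comparison budget, which adds up over time the probability that the reward misses the current favorite. Under the three structural assumptions in Section 2, a budget that is almost surely finite at every parameter makes all the history laws equivalent and prevents consistent inference from one history.

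The proof has three steps. First, multiply the probabilities that a rival parameter assigns to the realized recipients. The product is smaller than every likelihood ratio along the path, because it is the numerator of such a ratio with further factors attached. Second, the product is positive, because each factor falls short of one, on average, by at most a constant multiple of the budget spent at that date. Third, a positive lower bound on the likelihood ratios transfers null events and bounds statistical error away from zero.

Erlic's proof invokes the Hellinger criterion of Kabanov, Liptser, and Shiryaev (1977), which extends Kakutani (1948) to dependent observations. The standard proof of that criterion passes through martingale convergence, the Lebesgue decomposition, and the convergence sets of submartingales (Shiryaev, 1996, Chapter VII, Section 6). Vovk (2009) gives a version by betting strategies, and Mayer (2024) obtains a related criterion from $L^2$ convergence of square-root densities. These results must control a likelihood ratio that moves in both directions. The product used here is monotone, so the question of convergence does not arise. Beyond basic properties of expectation, the only result I quote is the monotone class theorem.

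The closest earlier argument is the common-support proof in Appendix D of Erlic (2026), and the idea of using positive path probabilities comes from there. That proof treats strongly reinforced urns with fixed inputs. It establishes eventual monopoly by exponential clocks and then shows that every eventually constant history has positive probability. It does not cover the general theorem, in which the favorite may change forever. For a superlinear two-color urn, Le Goff and Soulier (2017) likewise show that the single-path log likelihood at the true parameter converges.

The other ingredients are classical. Lévy (1931) connected atoms with products of largest probabilities for independent variables, and Lane (1976) used sums of conditional exit probabilities along nested atoms. The truncation in Section 3 is the usual argument for the convergence half of the conditional Borel-Cantelli lemma (see Williams, 1991, for the lemma). The last step is Le Cam's two-point method (Le Cam and Yang, 2000). The theorem is Erlic's. What this paper contributes is a short proof of its general form.

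## 2. The Market and Its Comparison Budget

The laws $\mathbb P_\beta$, $\beta\in\Theta$, are defined on one filtered space, with $\mathcal F_\infty=\sigma(\bigcup_t\mathcal F_t)$. Reward $t+1$ goes to an $\mathcal F_{t+1}$-measurable recipient $J_{t+1}\in\{1,\dots,n\}$. The allocation rule specifies, after every history, the probabilities

$$p_{it}(\beta)=\mathbb P_\beta(J_{t+1}=i\mid\mathcal F_t).$$

Residual contestability and the comparison budget are

$$\varepsilon_t(\beta)=1-\max_i p_{it}(\beta),\qquad B_T(\beta)=\sum_{t=0}^{T-1}\varepsilon_t(\beta),\qquad 0\le T\le\infty. \tag{1}$$

The three structural assumptions are those of Erlic (2026).

*Local equivalence.* After every history, the set of $i$ with $p_{it}(\beta)>0$ does not depend on $\beta$.

*Common predictable design.* All parameters share the initial law, and the parameter affects later observations only through the recipient probabilities. Every other factor therefore cancels from the likelihood ratio, and the chain rule reads

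$$\mathbb P_{\beta'}(A)=\mathbb E_\beta\left[\mathbf 1_A\prod_{t=0}^{T-1}\frac{p_{J_{t+1},t}(\beta')}{p_{J_{t+1},t}(\beta)}\right],\qquad A\in\mathcal F_T,\quad T<\infty. \tag{2}$$

Appendix A records this routine cancellation. The history may include a random initial state and other parameter-free randomness, such as the seed of a randomized procedure.

*Comparison-dominated separation.* For each ordered pair $\beta,\beta'$ there is a finite constant $K$ such that, at every date and history,

$$h_t^2(\beta,\beta')=\sum_{i=1}^n\left(\sqrt{p_{it}(\beta)}-\sqrt{p_{it}(\beta')}\right)^2\le K\varepsilon_t(\beta). \tag{3}$$

A contribution functional is a map $\psi$ from $\Theta$ to a metric space with distance $d$. Estimators, tests, and confidence sets at date $T$ are $\mathcal F_T$-measurable. Consistency means convergence in probability, and a confidence set shrinks if its diameter tends to zero in probability.

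## 3. The Comparison-Budget Impossibility

Fix $\beta$ and $\beta'$. Let $V_t$ be the probability that $\beta'$ assigns to the realized recipient, and let $W$ be the weight of the whole history:

$$V_t=p_{J_{t+1},t}(\beta'),\qquad W=\prod_{t=0}^{\infty}V_t. \tag{4}$$

The partial products are nonincreasing, so $W$ is defined on every history and lies in $[0,1]$.

**Proposition 1 - A finite budget leaves positive weight.** Under the three structural assumptions,

$$\mathbb P_{\beta'}(A)\ge\mathbb E_\beta[W\mathbf 1_A]\qquad\text{for every }A\in\mathcal F_\infty, \tag{5}$$

and $W>0$ holds $\mathbb P_\beta$-almost surely on the event $\{B_\infty(\beta)<\infty\}$.

*Proof.* The denominators in (2) are at most one, so the product there is at least $V_0\cdots V_{T-1}\ge W$. This gives (5) on the algebra $\bigcup_T\mathcal F_T$. Both sides of (5) are finite measures in $A$, so the events satisfying it are closed under increasing unions and decreasing intersections. By the monotone class theorem, a class with these closure properties that contains an algebra also contains the sigma-field it generates (Billingsley, 1995, Theorem 3.4). This proves (5).

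For positivity, write $\varepsilon_t$ and $B_t$ for their values at $\beta$. At date $t$, put $p_i=p_{it}(\beta)$ and $p_i'=p_{it}(\beta')$, and let $w$ maximize $p_i$. Summing $p_i'\le 2p_i+2(\sqrt{p_i'}-\sqrt{p_i})^2$ over $i\ne w$ and using (3) gives $1-p_w'\le(2+2K)\varepsilon_t$. Hence

$$\mathbb E_\beta[1-V_t\mid\mathcal F_t]=\sum_i p_i(1-p_i')\le(1-p_w')+\varepsilon_t\le(3+2K)\varepsilon_t.$$

Now count only the dates at which the budget has not passed a positive integer $b$. Since $B_{t+1}=\varepsilon_0+\dots+\varepsilon_t$ is $\mathcal F_t$-measurable,

$$\mathbb E_\beta\sum_{t}(1-V_t)\mathbf 1_{\{B_{t+1}\le b\}}\le(3+2K)\,\mathbb E_\beta\sum_t\varepsilon_t\mathbf 1_{\{B_{t+1}\le b\}}\le(3+2K)b.$$

On $\{B_\infty\le b\}$ every date is counted. As $b$ is arbitrary, $\sum_t(1-V_t)<\infty$ almost surely on $\{B_\infty<\infty\}$. On such a history,

$$\prod_{t\ge N}V_t\ge 1-\sum_{t\ge N}(1-V_t)>0$$

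for large $N$. The finitely many earlier factors are also positive: almost surely each realized recipient has positive probability under $\beta$, and hence under $\beta'$ by local equivalence. So $W>0$. ∎

**Theorem 1 - Finite comparison-budget impossibility (Erlic, 2026).** Let the three structural assumptions hold, and suppose that

$$\mathbb P_\beta\big(B_\infty(\beta)<\infty\big)=1\qquad\text{for every }\beta\in\Theta. \tag{6}$$

1. Any two of the laws $\mathbb P_\beta$ are mutually absolutely continuous on $\mathcal F_\infty$.
2. A nonconstant contribution functional has no single-history estimator that is consistent at all parameters.
3. For any two parameters, the two error probabilities of a sequence of tests between them cannot both tend to zero.
4. Confidence sets for a nonconstant contribution functional cannot both shrink and have coverage tending to one at all parameters.

*Proof.* Fix $\beta,\beta'$. By Proposition 1 and (6), $W>0$ holds $\mathbb P_\beta$-almost surely. If $\mathbb P_{\beta'}(A)=0$, then (5) gives $\mathbb E_\beta[W\mathbf 1_A]=0$, so $\mathbb P_\beta(A)=0$. Exchanging the parameters proves part 1.

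Next, $W\le1$ and (5) give, for every $A\in\mathcal F_\infty$,

$$\mathbb P_\beta(A)+\mathbb P_{\beta'}(A^c)\ge\mathbb E_\beta[W\mathbf 1_A]+\mathbb E_\beta[W\mathbf 1_{A^c}]=\mathbb E_\beta W>0. \tag{7}$$

Part 3 is (7) with $A$ the event that the test rejects $\beta$.

For parts 2 and 4, choose the parameters so that $\Delta=d(\psi(\beta),\psi(\beta'))>0$. Given an estimator, take $A=\{d(\hat\psi_T,\psi(\beta))\ge\Delta/2\}$. On $A^c$ the estimator misses $\psi(\beta')$ by more than $\Delta/2$. Given a confidence set, take $A=\{\psi(\beta)\notin C_T\}$. On $A^c$ the set either omits $\psi(\beta')$ or has diameter at least $\Delta$. In each case a successful procedure would send both terms on the left of (7) to zero as $T\to\infty$, while the right side does not depend on $T$. ∎

Erlic's appendix states a sharper form of part 3, which also follows. For $\delta>0$, inequality (5) gives

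$$\mathbb P_\beta(A)\le\mathbb P_\beta(W\le\delta)+\delta^{-1}\mathbb P_{\beta'}(A).$$

Under (6), the first term on the right tends to zero with $\delta$. Thus $\mathbb P_{\beta'}(A_T)\to0$ implies $\mathbb P_\beta(A_T)\to0$, and conversely by symmetry. If one error probability of a test tends to zero, the other tends to one.

## 4. Shadow Futures That Coincide

The constant in (7) has a direct meaning when the history consists only of the sequence of recipients. In that case $W(\omega)=\mathbb P_{\beta'}(\{\omega\})$. Run one market under $\beta$ and an independent market under $\beta'$. Then $\mathbb E_\beta W$ is the probability that they choose the same recipient at every date. When they do, a test returns the same verdict in both markets and is wrong in one of them.

This coincidence needs only positive probability, so the statistical conclusions survive a weaker budget condition.

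**Corollary 1 - One parameter suffices.** Let the three structural assumptions hold, and suppose that $\mathbb P_\beta(B_\infty(\beta)<\infty)>0$ for some $\beta$. Then parts 2 and 4 of Theorem 1 hold, and part 3 holds for every pair containing this $\beta$.

*Proof.* Proposition 1 gives $\mathbb E_\beta W>0$ for every $\beta'$, so (7) holds. If $\psi$ is nonconstant, some $\beta'$ has $\psi(\beta')\ne\psi(\beta)$. The arguments following (7) apply unchanged. ∎

The corollary can also be derived from the localized Hellinger criterion (Gabriyelyan, 2011). Here it requires no additional work.

The proof is short because it uses the budget itself, which carries more information than the summability of Hellinger distances. This also marks its limit. Since $V_t\le1-\varepsilon_t(\beta')$, the weight satisfies $W\le\exp(-B_\infty(\beta'))$ and vanishes whenever that budget is infinite. The argument therefore does not reprove the general Hellinger criterion, which Theorem 1 does not need.

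## 5. Conclusion

Under Erlic's hypotheses, almost every history generated by one parameter keeps positive weight under every other. That weight bounds all the likelihood ratios along the history from below. Its positivity makes the laws equivalent, and its mean is a floor on the total error of any test, however long the market is observed.

## Technical Appendix

Appendix A verifies the chain rule from the design assumption. Appendix B checks the separation assumption for Erlic's leading example and is not used in the proof of Theorem 1.

### Appendix A. The Chain Rule

Formally, the design assumption says that the laws agree on $\mathcal F_0$ and that, given $\mathcal F_t$ and $J_{t+1}$, the rest of the period's observation has a parameter-free law. Thus for each bounded nonnegative $\mathcal F_{t+1}$-measurable $f$ there are bounded nonnegative $\mathcal F_t$-measurable $f_1,\dots,f_n$ such that

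$$\mathbb E_\beta[f\mid\mathcal F_t,J_{t+1}]=f_{J_{t+1}}\qquad\text{for every }\beta.$$

Let $L_T$ be the product in (2), whose denominators are positive $\mathbb P_\beta$-almost surely. Equation (2) holds at $T=0$. If it holds at $T=t$, then

$$\mathbb E_{\beta'}f=\mathbb E_{\beta'}\sum_i p_{it}(\beta')f_i=\mathbb E_\beta\Big[L_t\sum_i p_{it}(\beta')f_i\Big]=\mathbb E_\beta[L_{t+1}f_{J_{t+1}}]=\mathbb E_\beta[L_{t+1}f].$$

The third equality conditions on $\mathcal F_t$ and uses local equivalence. Taking $f=\mathbf 1_A$ completes the induction.

### Appendix B. Bounded Conditional Logit

Suppose $p_{it}(\beta)$ is proportional to $\exp(x_{it}^\top\beta+s_{it})$, where the profiles and states are common and predictable and $\|x_{it}-x_{jt}\|\le D_X$. Put $\kappa=\exp(D_X\|\beta'-\beta\|)$. In the notation of Proposition 1,

$$p_i'=\frac{p_i}{\sum_jp_j\exp\big((x_{jt}-x_{it})^\top(\beta'-\beta)\big)}\le\kappa p_i.$$

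The differences $p_i-p_i'$ sum to zero, so

$$h_t^2(\beta,\beta')\le\sum_i|p_i-p_i'|\le2\sum_{i\ne w}|p_i-p_i'|\le2(1+\kappa)\varepsilon_t(\beta).$$

This is (3) with $K=2(1+\kappa)$.
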